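# Phase Locking of A/B/n Tests under Cyclic Signals

Claude

*Autonomous unpublished manuscript*

An A/B/n test that reallocates traffic with a bandit and reports pooled averages is exposed to Simpson's paradox. [Jin and Pekelis, 2018] trace this bias to allocation updates that coincide with the time variation, and remove it with their epoch estimator. In their simulation, the uncorrected test loses control of the false discovery rate (FDR) under a cyclic signal.

But why should the updates coincide with a cycle? The cycle is fixed in advance and averages to zero, and the bandit has no calendar. One would expect the bias to wash out once every arm has been sampled in many different cycles.

We show that it does not. An upper confidence bound (UCB) bandit synchronizes itself with the cycle and stays synchronized forever. As a result,

1. every nonconstant periodic signal, however weak, makes the pooled mean of a losing arm converge to the wrong value, unless its gap to the winner lies in a discrete set, and
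2. a strong signal can send two identical arms to different limits.

The central result is a strong law that identifies these limits as the roots of a scalar equation. It implies that, against a held-out control, the pooled mixture sequential probability ratio test (mSPRT) declares every null variant significant with probability one, at every nominal level.

## 1 Cyclic Time Variation and Pooled Means

There are $d\ge2$ arms. In round $t$ the bandit picks an arm $A_t$ and observes

$$Y_t=\theta_{A_t}+f(t)+\sigma\xi_t,$$

where $\sigma>0$ and the $\xi_t$ are independent standard normals. A round may stand for a batch of visitors. The symmetric time variation $f$ has period $P\ge2$ and sums to zero over a period, so $F(t)=f(1)+\dots+f(t)$ is also periodic. The **phase** of time $t$ is $t \bmod P$. Arm 1 is the unique winner, and $\Delta_a=\theta_1-\theta_a>0$ for $a\ge2$.

Let $N_a(t)$ and $\hat\mu_a(t)$ be the sample size and pooled mean of arm $a$ after $t$ rounds. The bandit tries each arm once, and then gives round $t+1$ to the arm with the largest index

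$$U_a(t)=\hat\mu_a(t)+\sqrt{\gamma(t)/N_a(t)}.$$

We assume that $\gamma$ is positive, nondecreasing and unbounded, with $\gamma(t+1)-\gamma(t)=O(1/t)$. This covers UCB1 [Auer et al., 2002], as well as exploration of order $\log\log t$.

Synchronization arises as follows. The winner gets nearly all the traffic, and its index carries a small ripple $F(t)/t$. The index of an idle arm creeps upward more slowly than the ripple moves, so the ripple influences the phase at which the two indices cross. The loser then keeps the traffic until its index falls back, and how long that takes depends on the phase too. Neither effect fades with time.

For stationary rewards, the pooled means are consistent and $N_a(t)\sim\gamma(t)/\Delta_a^2$; see [Cowan and Katehakis, 2020] and [Fan and Glynn, 2022]. They are even asymptotically normal [Khamaru and Zhang, 2024]. We share with [Boone, 2023], who treats stationary rewards, the view of UCB's late exploration as a sequence of short episodes. That policy-chosen sampling times can distort *dependent* rewards was noted by [Grünewälder and Khaleghi, 2019]. Our noise is independent, and the bias comes from the clock that the arms share.

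Under time variation, the failures of standard bandits known to us use shifts chosen against the algorithm [Zierahn et al., 2026], tailored change points [Mendelson and Tadmor, 2025], or finite-horizon examples and simulations [Qin and Russo, 2022], [Srisawad et al., 2024]. Other work redesigns the bandit to learn the period [Chen et al., 2020]. We know of no earlier result that determines what pooled means converge to under a fixed cycle.

## 2 The Limit of the Pooled Test

Two random walks determine the answer. Let $S_t$ be a walk with standard normal steps. The first describes when the winner loses the lead:

$$\nu_j=\lim_{w\to\infty}\mathbb P\big(\text{the first } t \text{ with } F(t)+\sigma S_t<-w \text{ has phase } j\big).$$

The second describes how long a loser keeps the lead. Draw $J\sim\nu$ independently of $S$, and put

$$\tau_h=\min\{i\ge1: F(J+i)-F(J)+\sigma S_i<hi\},\qquad B(h)=\frac{\mathbb E[F(J+\tau_h)-F(J)]}{\mathbb E\tau_h}\quad(h>0).$$

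> **Theorem 1.** Almost surely $\hat\mu_1(t)\to\theta_1$, and for every $a\ge2$,
> $$\hat\mu_a(t)\to\theta_a+x_a,\qquad \frac{N_a(t)}{\gamma(t)}\to\frac1{(\Delta_a-x_a)^2},$$
> where the possibly random number $x_a$ is one of the finitely many solutions in $(-\Delta_a,\Delta_a)$ of
> $$x=B\Big(\frac{\Delta_a+x}{2}\Big).$$
> Among the times $t$ with $A_t\ne a=A_{t+1}$, the fraction with phase $j$ tends to $\nu_j$.

The equation does not involve $\gamma$, so no choice of exploration rate within our class changes its roots. The theorem also limits the damage. However large the cycle is, the displayed gap $\Delta_a-x_a$ lies strictly between zero and twice the true gap.

When $f\equiv0$ we have $B\equiv0$ and recover the stationary law. No other cycle has this property.

> **Theorem 2.** If $f\not\equiv0$, the zeros of $B$ are isolated in $(0,\infty)$. Unless $\Delta_a/2$ is one of them, $x_a\neq0$ almost surely.

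Now take the configuration simulated by [Jin and Pekelis, 2018]: one winner, with all other variants equal to the control. Hold the control outside the bandit and observe it every round, so that its mean is estimated consistently.

For each variant, the pooled mSPRT [Johari et al., 2017] uses the statistic

$$\Lambda_t=\int\exp\Big(\frac{2\theta D_t-\theta^2}{2s_t^2}\Big)\,d\Pi(\theta)$$

and the p-value $1\wedge\min_{r\le t}\Lambda_r^{-1}$. Here $D_t$ is the pooled difference from the control, $s_t\to0$ is its reported standard error, and $\Pi$ has a positive density.

> **Corollary 1.** In this configuration let $f\not\equiv0$, and let the winner's lift $\Delta$ lie outside the discrete set where $B(\Delta/2)=0$. Almost surely all $d$ p-values tend to zero. At every nominal level, the FDR of the Benjamini–Hochberg procedure tends to $(d-1)/d$.

These results are asymptotic, and they concern deterministic UCB with Gaussian noise. They do not cover fixed-confidence lil'UCB or Optimizely's production system. They also do not conflict with the guarantees for the epoch estimator, which assume that both compared arms have positive allocation probability.

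## 3 Behavior Under Weak and Strong Cycles

For a weak cycle, the times of exploration follow a half-order integral of the signal.

> **Proposition 1.** If the signal is $\epsilon f$, then as $\epsilon\downarrow0$,
> $$\nu_j=\frac1P\Big(1-\frac{\sqrt2\,\epsilon}{\sigma}\sum_{i\ge0}\binom{2i}{i}4^{-i}f(j-i)\Big)+o(\epsilon).$$

The coefficients have generating function $(1-z)^{-1/2}$. For a slow sinusoid, exploration therefore peaks about one eighth of a cycle after the trough.

This affects even clearly inferior arms. As $\Delta_a\to\infty$, their episodes shrink to a single round and $x_a\to\sum_j\nu_jf(j+1)$. For a sinusoid of amplitude $\epsilon$ and frequency $2\pi/P$ with $P\ge3$, this limit is

$$-\frac{\epsilon^2}{2\sigma}\,\frac{\cos(\pi/4+3\pi/(2P))}{\sqrt{\sin(\pi/P)}}+o(\epsilon^2).$$

For hourly rounds and a daily cycle, it is about $-0.77\,\epsilon^2/\sigma$.

Large batches correspond to the opposite regime, small $\sigma$. Suppose $F$ has a unique minimum over a period. Label the phases so that $F(0)=0$ and $c=\min_{0<j<P}F(j)>0$. Let $u=f(1)$, and let $v$ be the first of the averages $F(i)/i$ that is smaller than $u$.

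> **Theorem 3.**
>
> (a) Exploration locks onto one phase: $1-\nu_0\le P\exp(-c^2/(2P\sigma^2))$.
>
> (b) Let all losing arms have the same gap $\Delta\in(u,2u-v)$. For each $\epsilon>0$ and all small $\sigma$, every vector in $\{u,v\}^{d-1}$ is within $\epsilon$ of $(x_2,\dots,x_d)$ with positive probability.
>
> (c) Let $f(i)=1-(2i-1)/P$ for $1\le i\le P$. For each $\epsilon>0$ and all small $\sigma$, almost surely every arm with $\Delta_a\le1$ displays a limiting gap of at most $2/P+\epsilon$.

For an alternating day and night signal $\pm u$, part (b) applies when $u<\Delta<2u$. One arm can settle into being shown only by day, while an identical arm is shown by day and by night. So placing the control inside the bandit does not restore validity. With a winner, a control and a null variant, the probability of a false discovery stays bounded away from zero as the nominal level tends to zero.

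Part (c) shows that a sawtooth cycle can make worthless variants display almost the entire lift of the winner.

## Appendix

By translation and scaling take $\theta_1=0$ and, except where $\sigma$ varies, $\sigma=1$. Let $\mathcal F_t$ be the history after $t$ rounds, $\bar\Phi$ the normal upper tail, and $b_a=\sqrt{\gamma/N_a}$. The constant $C_0=2\max|F|$ bounds the absolute sum of $f$ over any interval. Our assumptions give

$$\gamma(t)=O(\log t),\qquad \sqrt{\gamma(t+1)}-\sqrt{\gamma(t)}=o(1/t).$$

A **stint** is a maximal run of rounds, after the first $d$, that are given to one arm. The **lead** of arm $a$ is $U_a-\max_{a'\ne a}U_{a'}$. Ties have probability zero. As usual, the noises met by one arm at its successive pulls can be regarded as an i.i.d. sequence assigned to it in advance.

If $Z\sim N(\mu,1)$ with $\mu\ge-C$ and $C\ge0$, log-concavity of $\bar\Phi$ gives the overshoot bound

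$$\mathbb P(Z<-z\mid Z<0)\le2\bar\Phi(z-C),\qquad z\ge0. \tag{1}$$

Write $B=\beta/T$, where $T(h)=\mathbb E\tau_h$. We use $\tau_h$ for all real $h$, allowing it to be infinite.

### Proof of Theorem 1

**Lemma 1.** The limit $\nu$ exists and every $\nu_j$ is positive. The functions $\beta$ and $T$ are real analytic on $(0,\infty)$, with $\beta(h)<hT(h)$. Moreover $T(h)\to\infty$ as $h\downarrow0$.

*Proof.* Consider the successive record lows of $F(t)+S_t$. Their phases and decrements $H$ form a finite-state Markov renewal process with positive transition probabilities. The decrements have densities, and they have finite means by (1). Let $\pi$ be the stationary law of the phases.

For such a process, the Markov renewal theorem [Asmussen, 2003, Chapters VI–VII] says that the phase and overshoot at first passage below $-w$ converge in total variation as $w\to\infty$. The limit has density

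$$\mathbb P_\pi(\text{next phase}=j,\ H>z)/\mathbb E_\pi H \tag{2}$$

at $(j,z)$. This proves the first claim.

Let $\mathbb P_j$ denote conditioning on $J=j$. A Gaussian change of measure gives

$$\mathbb P_j(\tau_h>n)=e^{-nh^2/2}\,\mathbb E_j[e^{-hS_n};\tau_0>n].$$

Since $\beta(h)=\sum_{n\ge0}\mathbb E[f(J+n+1);\tau_h>n]$, we obtain

$$\beta(h)=\sum_{n\ge0}e^{-nh^2/2}\int e^{-hs}\,m_n(ds),\qquad m_n(ds)=\sum_j\nu_jf(j+n+1)\,\mathbb P_j(S_n\in ds,\ \tau_0>n). \tag{3}$$

Each $m_n$ is supported in $[-C_0,\infty)$ and has total variation at most $C_0$. The series therefore converges locally uniformly on $|\arg h|<\pi/4$. The same argument with $f(j+n+1)$ replaced by 1 applies to $T$.

Wald's identity gives $\beta(h)<hT(h)$. Finally, $T(h)\uparrow\mathbb E\tau_0$ as $h\downarrow0$. This limit is infinite: with positive probability $S_1>C_0+1$, and then a mean-zero walk must fall by at least 1 before $\tau_0$ is reached. □

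Call a time $t$ **$K$-regular** if the following hold.

- (R1) $|\hat\mu_1(t)|+b_1(t)\le t^{-1/3}$.
- (R2) $K^{-1}\le N_a(t)/\gamma(t)\le K$ for all $a\ge2$.
- (R3) At most one $a\ge2$ has $U_a(t)\ge-t^{-1/4}$.
- (R4) If $A_t\ne1$, then $|U_{A_t}(t)|>t^{-1/4}$.

**Lemma 2.** Almost surely there is a $K$ such that all large times are $K$-regular.

*Proof.* Constants $C$ in this proof may depend on the sample path.

*Step 1: lower bound on the counts.* All pooled means are bounded. Up to time $t$, at most $d(\gamma(t)+1)$ rounds go to an arm whose current count is below $\gamma(t)$. So at some time $s=t-O(\log t)$ the selected arm has bonus at most 1. At that time all indices, and hence all bonuses, are at most $C$. It follows that $N_a(t)\ge\gamma(t)/C$ for every arm. In particular, the indices are bounded and every arm is pulled infinitely often.

If round $t+1$ is the $n$th pull of arm $a$, then its index and its lead both change by

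$$\frac1n\big[f(t+1)+\xi_{t+1}-h_a(t)+o(1)\big],\qquad h_a=U_a-\theta_a-b_a/2. \tag{4}$$

The index of an idle arm increases, by $o(1/t)$ per round.

*Step 2: $\liminf U_1\ge0$.* Fix $\epsilon>0$. Call a pull of arm 1 a *launch* if, for all $k\ge1$, the noises of that pull and of the arm's next $k-1$ pulls sum to more than $C_0-\epsilon k$. By the ergodic theorem, launches have a positive limiting frequency. Hence one occurs within $o(n)$ pulls after pull $n$.

Consider a late excursion of $U_1$ below $-2\epsilon$. During it $h_1\le-2\epsilon$. From a launch onward, the brackets in (4) have positive partial sums over consecutive rounds. By summation by parts, so do the increments themselves. Thus arm 1 keeps the lead, and $U_1$ stays above its value at the launch, until the excursion ends.

The excursion must end, because the other arms are pulled infinitely often. In the $o(n)$ pulls before its first launch, $U_1$ loses only $o(1)$, by the strong law for the absolute noises. So $\liminf U_1\ge-2\epsilon$.

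*Step 3: upper bound on the counts.* Fix $a\ge2$ and set

$$p=\bar\Phi(C_0+1),\qquad \kappa=\frac{p\Delta_a}{2(p+C_0)}\le\frac{\Delta_a}2.$$

Let $Z_n$ be the sum of the changes in the lead of $a$ at its pulls $2,\dots,n$. The lead is nonnegative before each pull of a stint and negative after the last. So every stint ends at a record low of $Z$. Since leads are bounded, $Z$ stays within $C$ of its running minimum.

Take a late interval $[t',t]$ on which $b_a\le\kappa$. By Step 2, $h_a\ge3\Delta_a/4-o(1)$ whenever $a$ is selected in this interval. Let $\lambda$ be the sum of $1/n$ over its pulls there, and let $\rho$ be the same sum over the pulls that open a stint. The change $\delta Z$ over the interval satisfies

$$\delta Z\le-\Delta_a\lambda/2+C_0\rho+C,\qquad \delta Z\le-p\rho+C.$$

For the first inequality, sum (4) by parts within each stint, and use that the arm's noise series with weights $1/n$ converges. For the second, an opening pull with noise below $-C_0-1$ lowers the running minimum by at least $1/n$. This has conditional probability $p$, and the associated martingale with weights $1/n$ converges.

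Eliminating $\rho$ gives $\delta Z\le-\kappa\lambda+C$. Idle rounds raise $U_a$ by at most $(\kappa/2)\log(\gamma(t)/\gamma(t'))$ in total. Therefore

$$-C\le U_a(t)-U_a(t')\le-\frac\kappa2\lambda+\frac\kappa2\log\frac{\gamma(t)}{\gamma(t')}+C.$$

Since $\lambda\ge\log(N_a(t)/N_a(t'))-1$, the ratio $N_a/\gamma$ grows by at most a bounded factor while it is above $\kappa^{-2}$. This proves (R2). Arm 1 then has $O(\log t)$ stints by time $t$, and (R1) follows.

*Step 4: separation.* Write $U_a=(z_a+\sqrt\gamma)/\sqrt{N_a}$, where $z_a=\sqrt{N_a}\,\hat\mu_a$. At the $n$th pull of a losing arm, its new $z_a$ is conditionally normal with variance $1/n$. With probability at least $1-dn^{-3/2}$, it lands farther than $n^{-2}$ from $-\sqrt\gamma$ and from the $z$-values of the other losers. By Borel–Cantelli this holds at all late pulls. Together with (R2), it gives (R4).

Suppose two losers have index at least $-t^{-1/4}$ at a late time $t$. Let $s\le t$ be the last time at which arm 1 had the lead, so that $t-s=O(\log t)$. Both indices are at most $U_1(s)$ at time $s$.

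Each index is also at least $-2t^{-1/4}$ at time $s$. Indeed, it is at least $-t^{-1/4}$ at the earlier of $t$ and the arm's next selection, and it rises by $O(t^{-1}\log t)$ until then. The two $z$-values at time $s$ are thus within $O(t^{-1/4}\sqrt{\log t})$ of each other, contrary to separation. This proves (R3). □

Fix $a\ge2$ and $K$, and write $\Delta=\Delta_a$. We index the following quantities by stint.

1. The $k$th stint of $a$ occupies rounds $s_k+1,\dots,e_k$. Its length is $\ell_k$, and $J_k$ is the phase of $s_k$.
2. $\mathcal G_k=\mathcal F_{e_k}$, $n_k=N_a(e_k)$ and $\hat x_k=\hat\mu_a(e_k)-\theta_a$.
3. $R_k$ is the event that all times in $[e_{k-1},e_k]$ are $K$-regular, and $r_k=\mathbb P(R_k^c\mid\mathcal G_{k-1})$.

**Lemma 3.** Given an integer $L$ and $\epsilon>0$, there is a deterministic $t_0$ such that the following hold on $\{e_{k-1}\ge t_0\}$, with $h=(\Delta+\hat x_{k-1})/2$.

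(i) Given $\mathcal G_{k-1}$, the law of $(J_k,\ell_k\wedge L)$ is within $\epsilon+2r_k$ in total variation of the law of $(J,\tau_h\wedge L)$.

(ii) For all $i\ge1$, $\ \mathbb P(\ell_k>i,\ R_k\mid\mathcal G_{k-1})\le\bar\Phi\big((ih-C_0-1)/\sqrt i\big)$.

*Proof.* Each $o(1)$ below is bounded by a deterministic quantity that vanishes as $t_0\to\infty$.

*The wait.* Put $X(t)=N_1(t)(U_1(t)-U_a(t))$. At a late regular time, (R1)–(R3) show that $a$ is selected exactly when $X<0$. They also show that arm 1 is selected whenever $0<X\le\sqrt t$. By (R4), $X(e_{k-1})>\sqrt{e_{k-1}}$ on $R_k$.

From a regular time, a pull of arm 1 gives

$$X(t+1)-X(t)=f(t+1)+\xi_{t+1}+X(t)/N_1(t)+o(1), \tag{5}$$

with an $\mathcal F_t$-measurable error. A pull of a third arm changes $X$ by $o(1)$.

Fix a large $M$, and let $t_*$ be the first time after $e_{k-1}$ with $X\le M$. By (1), the probability that $R_k$ holds and $X(t_*)<M/2$ is at most $2\bar\Phi(M/2-C_0-1)$.

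When $X(t_*)\in[M/2,M]$, compare $X$ with the walk started from $X(t_*)$ with increments $f(t)+\xi_t$. For large $M$, Lemma 1 shows that the phase at which this walk becomes negative has law close to $\nu$. For fixed $M$, its passage time is tight, and each of its values has density at most 1. By (5), the two passage times therefore agree on $R_k$, outside an event of probability $o(1)$. Choosing first $M$ and then $t_0$ puts the law of $J_k$ within $\epsilon/2+r_k$ of $\nu$.

*The stint.* Write $s=s_k$ and $n=n_{k-1}$, and work on $R_k$. We have $U_1(s)<U_a(s)\le U_1(s-1)+o(1/s)$. Hence $U_a(s)=O(s^{-1/3})$, and so $b_a(s)=\Delta-\hat x_{k-1}+O(s^{-1/3})$.

By (R2), $\ell_k=O(\log s)$. For $i\le\ell_k$,

$$(n+i)(U_a-U_1)(s+i)=\sum_{l=1}^iY_{s+l}+\sqrt{\gamma(s)}\,\big(\sqrt{n+i}-\sqrt n\big)+o(1).$$

The middle term is at most $ib_a(s)/2$, and equals $ib_a(s)/2+o(1)$ for $i\le L$. Thus the right side is at most

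$$F(s+i)-F(s)+\sum_{l=1}^i\xi_{s+l}-hi+o(1),$$

with equality up to $o(1)$ for $i\le L$. The stint continues exactly while the left side is positive. The noises after $s$ are independent of $\mathcal F_s$, and their partial sums have densities at most 1. Both claims follow. □

Let $y_k$ be the average of $f$ over the first $n_k$ pulls of $a$. Then $\hat x_k-y_k$ is the arm's average noise, and

$$y_k-y_{k-1}=\frac{F(J_k+\ell_k)-F(J_k)-\ell_ky_{k-1}}{n_{k-1}+\ell_k}. \tag{6}$$

Put $V_k=n_{k-1}(y_k-y_{k-1})\mathbb 1_{R_k}$. For $y>-\Delta$, define

$$G(y)=\beta(h)-yT(h),\qquad h=(\Delta+y)/2.$$

By Lemma 1, $G$ is analytic, tends to $+\infty$ at $-\Delta$, and is negative on $[\Delta,\infty)$. So it has finitely many zeros, and these are the roots in Theorem 1.

**Lemma 4.** Let $I\subset(-\Delta,\infty)$ be compact and let $\kappa>0$. There are $\epsilon\in(0,1/4)$ and $C$, not depending on $K$, with the following property for all large $t_0$. On the event

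$$E_k=\{e_{k-1}\ge t_0,\ \ y_{k-1}\in I,\ \ |\hat x_{k-1}-y_{k-1}|\le\epsilon,\ \ r_k\le\epsilon\},$$

we have

$$|\mathbb E[V_k\mid\mathcal G_{k-1}]-G(y_{k-1})|\le\kappa,\qquad \mathbb E[V_k^2+\ell_k^2\mathbb 1_{R_k}\mid\mathcal G_{k-1}]\le C.$$

*Proof.* For small $\epsilon$, the value $h$ in Lemma 3 is bounded away from zero. Part (ii) then gives uniform exponential tails for $\ell_k\mathbb 1_{R_k}$, and $\tau_h$ obeys the same bound. By (6), this proves the moment bound. It also lets us discard lengths of at least $L$, at an arbitrarily small cost in the mean.

Since $r_k<1$, the time $e_{k-1}$ is regular, and so $n_{k-1}\ge\gamma(t_0)/K$. For lengths below $L$, the ratio $n_{k-1}/n_k$ therefore tends to 1. Now apply part (i) and the continuity of $\beta$ and $T$. □

We finish with a no-crossing argument of the kind used for urns by [Hill et al., 1980]. For each integer $K$, work on the event that all large times are $K$-regular. There $r_k\to0$ by the conditional Borel–Cantelli lemma. Also $\hat x_k-y_k\to0$.

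*First, $y_k$ stays away from $-\Delta$.* By Lemma 1, choose $\eta\in(0,\Delta/2)$ and $L$ with $\mathbb E[\tau_\eta\wedge L]\ge4(C_0+2)/\Delta$. If $k$ is large and $y_{k-1}\le-\Delta+\eta$, then $h\le\eta$, and (6) gives

$$y_k-y_{k-1}\ge V_k'/n_{k-1},\qquad V_k'=\tfrac\Delta4(\ell_k\wedge L)-C_0.$$

In that case Lemma 3 gives $\mathbb E[V_k'\mid\mathcal G_{k-1}]\ge1$. Since $n_k\ge k$, the martingale part of $\sum V_k'/n_{k-1}$ converges. During a late stay below $-\Delta+\eta$, the sequence $y_k$ thus gains at least $\sum1/n_{k-1}-o(1)$.

The stay must end, because $n_k|y_k|\le C_0(k+1)$ forces $n_k=O(k)$ during it. Each new stay begins within $o(1)$ of $-\Delta+\eta$, because $y_k\ge\min(y_{k-1},0)-C_0/n_k$. Hence $\liminf y_k\ge-\Delta+\eta$.

*Second, $y_k$ converges.* Since $|y_k|\le C_0$, Lemma 4 now applies at all large $k$, for every $\kappa$. Its moment bound gives $\ell_k=o(k)$, $n_k=O(k)$, and

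$$y_k-y_{k-1}=\frac{G(y_{k-1})+o(1)}{n_{k-1}}+\zeta_k,\qquad\text{with }\sum\zeta_k\text{ convergent}.$$

The steps tend to zero and $\sum1/n_k=\infty$. So $y_k$ cannot remain in a closed interval on which $G\ne0$. Nor can it cross such an interval infinitely often against the sign of $G$. It therefore converges to a zero $x_a$ of $G$.

Since $\ell_k=o(n_{k-1})$, we get $\hat\mu_a(t)\to\theta_a+x_a$ along all times. The relation $b_a(s_k)=\Delta-\hat x_{k-1}+o(1)$ and the monotonicity of $\gamma$ give the limit of $N_a/\gamma$. Lemma 3(i) and the martingale strong law give the phase frequencies. Finally, (R1) gives $\hat\mu_1\to\theta_1$. □

### Proof of Theorem 2

By analyticity it suffices to show that $\beta\not\equiv0$.

Consider the measure $m_{P-1}$ in (3). Its $j$th term has coefficient $\nu_jf(j)$. On that term's event,

$$S_{P-1}\ge F(j)-F(j+P-1)=f(j).$$

So the terms that put mass on $(-\infty,0)$ are exactly those with $f(j)<0$. Such $j$ exist, and hence $m_{P-1}((-\infty,0))<0$.

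Let $n$ be the least index with $m_n\ne0$, and put

$$\Psi(h)=\int e^{-h(s+C_0)}\,m_n(ds).$$

This function is analytic on $\operatorname{Re}h>0$, and is continuous and bounded by $C_0$ on the closed half-plane. If $\beta\equiv0$, then (3) gives $\Psi(h)=O(e^{-h^2/2})$ as $h\to+\infty$.

For any $q>0$, the function $e^{qh}\Psi(h)$ is then of exponential type, and is bounded on the positive real axis and on the imaginary axis. By the Phragmén–Lindelöf principle it is bounded in both quadrants. A second application bounds it throughout the half-plane by its supremum on the imaginary axis, which is at most $C_0$. Letting $q\to\infty$ gives $\Psi\equiv0$. Hence $m_n=0$, a contradiction.

The last claim holds because $x=0$ solves the equation of Theorem 1 only if $B(\Delta_a/2)=0$. □

### Proof of Corollary 1

By Theorems 1 and 2, each $D_t$ tends to a nonzero limit $x$. This limit is $\Delta$ for the winner and $x_a$ for a null variant. The integrand of $\Lambda_t$ tends to infinity uniformly for $\theta$ between $x/2$ and $x$. So all $d$ hypotheses are eventually rejected, and $d-1$ of them are true. Bounded convergence gives the limit of the FDR. □

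### Proof of Proposition 1

Let $\tau$ and $H$ be the first descending ladder time and height of $S$. The classical formulas are $\mathbb P(\tau>i)=\binom{2i}i4^{-i}$ and $\mathbb EH=1/\sqrt2$ [Feller, 1971, Chapters XII and XVIII].

We compare the first passages below zero of $w+S_t+\epsilon F(t)$ and of $w+S_t$. Let $\delta=\epsilon\max|F|$, and let $t_*$ be the first time with $w+S_t<\delta$. Neither passage precedes $t_*$. Write $i$ for the phase of $t_*$, and $z=w+S_{t_*}$.

If $z<-\delta$, both passages occur at $t_*$. By (2), in the limit $w\to\infty$ the pair $(i,z)$ has density $(\sqrt2+o(1))/P$ on $|z|\le\delta$. In that range, the first walk passes at $t_*$ exactly when $z<-\epsilon F(i)$, and the second exactly when $z<0$. A walk that does not pass at $t_*$ does so at the next record low of $S$, with conditional probability $1-o(1)$.

The passage phase of the second walk is uniform in the limit. Subtracting the two laws gives

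$$\nu_j-\frac1P=-\frac{\sqrt2\,\epsilon}P\big(F(j)-\mathbb EF(j-\tau)\big)+o(\epsilon).$$

By bounded convergence, $F(j)-\mathbb EF(j-\tau)=\sum_{i\ge0}\mathbb P(\tau>i)f(j-i)$. □

### Proof of Theorem 3

We first show that stable roots can be attained simultaneously. Write $G_a$ for the function $G$ of arm $a$.

**Lemma 5.** Suppose that $-\Delta_a<c_a^-<c_a^+<\Delta_a$ and $G_a(c_a^-)>0>G_a(c_a^+)$ for each $a\ge2$. Then, with positive probability, $x_a\in I_a=[c_a^-,c_a^+]$ for all $a\ge2$.

*Proof.* Let $c_a$ be the midpoint of $I_a$. Choose $\delta,\kappa>0$ such that $G_a\ge2\kappa$ on $[c_a^-,c_a^-+4\delta]$ and $G_a\le-2\kappa$ on $[c_a^+-4\delta,c_a^+]$. Take $\epsilon$ from Lemma 4, valid for all these arms and intervals.

Define a law $\mathbb Q$ by running UCB on altered outcomes.

- For arm 1, replace $f(t)$ by 0 when $t\le t_0$.
- For $a\ge2$, replace $f(t)$ by $c_a$, except in *genuine* stints. These are the stints with $e_{k-1}\ge t_0$ and $y_{k-1}\in I_a$.

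Here $y$ denotes the running average of the term actually used. It is bounded, and never exceeds $\max(c_a^+,0)+C_0/N_a$. Lemmas 3 and 4 apply to genuine stints, since their proofs use the other losing arms only through regularity.

*Regularity is uniform in $t_0$.* Choose $n_0$ so that the following hold with probability at least $1-\epsilon^2$.

- Each arm's average noise over its first $n$ pulls has absolute value at most $n_0$ for all $n$, and at most $n^{-2/5}$ for $n\ge n_0$.
- The separation in Step 4 of Lemma 2 holds at all pulls with $n\ge n_0$.

On this event, Step 1 holds with a deterministic constant. So there are deterministic $t_1$ and $\eta>0$, not depending on $t_0$, such that $\hat\mu_a\le-2\eta$ for all $a\ge2$ after time $t_1$, and $U_1\ge-\eta$ on $[t_1,t_0]$.

While $U_1\ge-\eta$, a loser is selected only if $b_a\ge\eta$. This gives (R2) on $[t_1,t_0]$, with $K$ independent of $t_0$. For large $t_0$ the bound propagates to all later times by induction, because (R2) implies (R1) and hence $U_1\ge-\eta$. Step 4 then gives (R3) and (R4).

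So on this event all times from $t_0$ onward are $K$-regular, and all average noises are at most $\epsilon$. By Doob's maximal inequality, with probability at least $1-\epsilon$ all the corresponding $r_k$ are at most $\epsilon$.

*The averages are trapped.* Over the genuine stints for which $E_k$ holds, the terms $V_k/n_{k-1}$ have total second moment at most $C\sum_{n\ge\gamma(t_0)/K}n^{-2}$. Take $t_0$ large. Then with probability at least $1-\epsilon$, for every arm, these terms and all partial sums of their martingale parts are smaller than $\delta$ in absolute value.

The three events above occur together with positive probability. On their intersection, $y_k$ starts at $c_a$ and enters an end zone of $I_a$ by less than $\delta$. While it is there, the drift points inward and the martingale moves it by less than $2\delta$. So it never leaves $I_a$, and only finitely many outcomes are altered.

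For some deterministic $t_2$, this happens with positive probability and with no alteration after $t_2$. On that event, $\mathbb Q$ agrees with the law that alters outcomes only up to $t_2$. That law is equivalent to $\mathbb P$, since it shifts the conditional means of finitely many Gaussians. □

*Proof of (a).* Suppose the walk $w+F(t)+\sigma S_t$ has survived to the start of a cycle, with value $z\ge0$. The probability that it becomes negative at one of the next $P-1$ times is at most

$$P\,\bar\Phi\Big(\frac{z+c}{\sigma\sqrt P}\Big)\le Pe^{-c^2/(2P\sigma^2)}\,\bar\Phi\Big(\frac z{\sigma\sqrt P}\Big).$$

The last factor is at most the probability of passage during that cycle. Sum over cycles and let $w\to\infty$.

*Proof of (b).* Let $q$ be the first index with $F(q)/q=v$. By (a), as $\sigma\to0$ we have $J\to0$ in probability. Likewise $\tau_h\to1$ if $h>u$, and $\tau_h\to q$ if $v<h<u$. The variables $\tau_h$ are uniformly integrable for $\sigma\le1$ and $h$ bounded away from zero. Hence $B(h)$ tends to $u$ in the first case and to $v$ in the second.

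For $u<\Delta<2u-v$, the point $(\Delta+y)/2$ lies in the first range when $y$ is near $u$, and in the second when $y$ is near $v$. So for small $\sigma$, the function $G=T\cdot(B-y)$ changes sign from positive to negative across small intervals around both $u$ and $v$. Apply Lemma 5.

*Proof of (c).* Here $F(i)/i=1-i/P$ for $1\le i\le P$. At a root, $h=(\Delta_a+x_a)/2$ lies in $(0,1]$ and the displayed gap equals $2(h-B(h))$. It therefore suffices to show that $B(h)\ge h-1/P-o(1)$ uniformly on $(0,1]$ as $\sigma\to0$.

For $h\le1/P$, use $F\ge0$ and (a) to get $B(h)\ge-\mathbb EF(J)=-o(1)$.

For $h>1/P$, with probability $1-o(1)$ we have $J=0$, $\tau_h\le P$ and $1-(\tau_h-1)/P\ge h-o(1)$. The last inequality holds because the walk survived step $\tau_h-1$, or because $h\le1$ when $\tau_h=1$. On this event $F(\tau_h)\ge(h-1/P-o(1))\tau_h$. Uniform integrability completes the proof. □
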